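# Worst-case regret of online kernel selection with freely chosen evaluation points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time budget for online kernel selection is usually expressed as a number $B$ of kernel evaluations, or inner products, per round. If these are spent on $B$ stored examples, the optimal regret over $T$ rounds is of order $\sqrt T+T/\sqrt B$. We ask what the same budget achieves when the learner chooses where to evaluate, and prove that the answer is $\sqrt T+T/B$. The upper bound holds with an absolute constant for every normalized continuous rotation-invariant kernel in every dimension, and each candidate kernel costs one more inner product. A matching lower bound holds for Gaussian kernels of any width. The main tool is an estimator that evaluates any hypothesis of unit norm to accuracy $\varepsilon$ from $O(1/\varepsilon)$ inner products, of which only the last is adaptive. Learners that are deterministic, or choose their evaluation points without the labels, cannot improve on $T/\sqrt B$.

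**Keywords** Online learning · Kernel selection · Query complexity · Regret analysis

## 1 Introduction

In online kernel selection, a learner is given kernels $\kappa_1,\dots,\kappa_K$ with reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_1,\dots,\mathcal H_K$. In round $t$, an instance $\mathbf x_t\in\mathbb R^d$ arrives, the learner predicts $\hat y_t$, and the label $y_t$ is revealed. The regret against $f\in\mathcal H_i$ is

$$
\mathrm{Reg}(f)=\sum_{t=1}^T\ell(\hat y_t,y_t)-\sum_{t=1}^T\ell(f(\mathbf x_t),y_t).
$$

Li and Liao (2022) studied this problem under computational constraints. Their kernels depend only on inner products and norms, so a time budget becomes a number $B$ of inner products per round. For hypotheses that are expansions over $B$ observed examples, they showed that the optimal regret scales as $\sqrt T+T/\sqrt B$.

A limit on the number of evaluations does not force the learner to use such a hypothesis. It could evaluate at points of its own design, let one answer determine the next point, and combine the answers nonlinearly. The usual alternatives to stored examples suggest that this gains nothing, since $B$ random features and a random projection to $B$ dimensions both have error of order $1/\sqrt B$.

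We show that the gain is quadratic. It suffices to take $O(B)$ inner products with random vectors, followed by one inner product with a suitable linear combination of earlier instances. Table 1 summarizes the results.

**Table 1** Budget-dependent term of the regret, per unit of competitor norm

| Evaluation points | Upper bound | Lower bound |
|---|---|---|
| Stored examples (Li and Liao 2022) | $T/\sqrt B$ | $T/\sqrt B$ |
| Free, deterministic learner | $T/\sqrt B$ | $T/\sqrt B$, Theorem 1(ii) |
| Free, chosen without labels | $T/\sqrt B$ | $T/\sqrt B$, Theorem 1(iii) |
| Free | $T/B$, Theorems 3 and 4 | $T/B$, Theorem 1(i) |

### 1.1 Related work

Dekel et al. (2008) showed that $B$ stored examples cannot compete with hypotheses of norm $\sqrt{B+1}$, and Zhao et al. (2012) obtained regret $O(T/\sqrt B)$. Later work on kernel selection used random features under time constraints (Li and Liao 2023) and proved data-dependent bounds (Li and Liao 2024), without improving the worst-case dependence on $B$. Wang et al. (2012) create synthetic support vectors by merging, but still predict with a kernel expansion. The query lower bounds of Cesa-Bianchi et al. (2015) and Fernández et al. (2019) concern entries of the kernel matrix.

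Random features (Rahimi and Recht 2007; Kar and Karnick 2012) reach accuracy $\varepsilon$ with order $\varepsilon^{-2}$ linear measurements of the instance. Structured transforms compute such measurements in nearly linear time (Le et al. 2013; Mahabadi et al. 2026). We reduce their number, and do not claim a smaller running time. The vector-valued features of Daniely (2020) need fewer measurements when the instances are nearly isotropic.

Several of our tools have precedents. Hutch++ (Meyer et al. 2021) improves $\varepsilon^{-2}$ to $\varepsilon^{-1}$ by variance reduction in trace estimation. Klartag and Regev (2011) analyzed averages over random subspheres through spherical harmonics. Our online algorithm uses the logarithmic method of Bentley and Saxe (1980), with smaller sketches on shorter blocks as in the difference estimators of Woodruff and Zhou (2021).

### 1.2 Contributions

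- We give a dimension-free estimator with error $O(\|f\|_{\mathcal H}/B)$ for every Euclidean kernel. To our knowledge, such a bound was not known even for the Gaussian kernel.
- We determine the minimax regret with $B$ freely chosen evaluations up to a constant factor. We also show that both randomization and label-dependent evaluation points are necessary.
- For polynomial kernels and Gaussian kernels of width bounded below on the sphere, we attain the same rate for any $K$ while storing only $B$ vectors.

## 2 Problem setup

The instances lie in a rotation-invariant set $\mathcal X\subseteq\mathbb R^d$, and the labels lie in $[-1,1]$. The adversary is oblivious. The learner knows $T$ and a bound $U$ on the norm of the competitor.

**Assumption 1** Each $\kappa_i$ is a continuous positive semidefinite kernel on $\mathcal X$ that depends only on $\langle\mathbf u,\mathbf v\rangle$, $\|\mathbf u\|$ and $\|\mathbf v\|$. It satisfies $\kappa_i(\mathbf u,\mathbf u)\le1$.

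These are the Euclidean kernels (Kothari and Livni 2020) considered by Li and Liao (2022).

**Assumption 2** The loss is convex and 1-Lipschitz in the prediction. Clipping the prediction to $[-1,1]$ does not increase it.

The absolute loss satisfies this assumption, as does the hinge loss with binary labels.

**Definition 1** (Query budget) The learner accesses the instances only through queries. In round $t$, a query names two vectors of the form $\mathbf z+\sum_{s\le t}c_s\mathbf x_s$, with $\mathbf z$ and the $c_s$ chosen by the learner, and returns their inner product. A budget of $B$ allows $B$ adaptive queries per round. Other computation is not charged.

Queries used for updating count against the budget too. One evaluation of a Euclidean kernel takes at most three queries. Conversely, the Gaussian kernel $\kappa(\mathbf u,\mathbf v)=\exp(-\|\mathbf u-\mathbf v\|^2/(2\sigma^2))$ satisfies

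$$
\langle\mathbf u,\mathbf v\rangle=\frac{\sigma^2}{2}\ln\frac{\kappa(\mathbf u,\mathbf v)}{\kappa(\mathbf u,-\mathbf v)}.
$$

For this kernel, a query budget is therefore a budget of kernel evaluations, up to a constant factor. We study two questions.

**Q1** What is the optimal regret with $B$ queries per round?

**Q2** Can it be attained when memory and arithmetic are also limited?

## 3 Online kernel selection with a query budget

We first give the lower bounds, then the estimator, and then an optimal algorithm.

### 3.1 Lower bound

**Theorem 1** *Let $\ell$ be the absolute loss and $d\ge4B$. Suppose that $\mathcal X$ contains the sphere of radius $r>0$, and that*

$$
\kappa(r\mathbf u,r\mathbf v)=\sum_{k\ge0}a_k\langle\mathbf u,\mathbf v\rangle^k,\qquad a_k\ge0,
$$

*for all unit vectors $\mathbf u,\mathbf v$. For every learner with budget $B$, there are a sequence of examples and an $f$ with $\|f\|_{\mathcal H}\le U$ such that $\mathbb E[\mathrm{Reg}(f)]\ge\frac T{16}\min\{1,\rho\}$, where*

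*(i) $\rho=U\sqrt{a_2}/B$ in general;*

*(ii) $\rho=U\sqrt{a_2/B}$ if the learner is deterministic;*

*(iii) $\rho=U\sqrt{a_1/B}$ if its queries do not depend on the labels.*

For a Gaussian kernel, $r=\sigma$ gives $a_1=1/\mathrm e$ and $a_2=1/(2\mathrm e)$. Parts (ii) and (iii) are matched by online gradient descent restarted every $B$ rounds. Part (iii) covers random features, random projections and unsupervised Nyström methods, whatever predictor is placed on top of them.

### 3.2 Evaluating a hypothesis with few queries

Let $G$ be a standard Gaussian matrix with $d$ columns. It consists of a block $G_0$ with $m+1$ rows and blocks $G_1,G_2,G_3$ with $m$ rows each. We call $(G\mathbf x,\|\mathbf x\|)$ the *sketch* of $\mathbf x$.

If $\mathbf x=0$, the estimator returns $f(0)$. Otherwise write $\mathbf x=r\mathbf u$ with $\|\mathbf u\|=1$. The sketch determines

$$
W=\{G_0^\top\mathbf c:\langle\mathbf c,G_0\mathbf u\rangle=0\},\qquad
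\boldsymbol\xi_j=\frac{G_j^\top G_j\mathbf u}{\|G_j\mathbf u\|^2},\quad j=1,2,3.
$$

Here $W$ is a uniformly random $m$-dimensional subspace of $\mathbf u^\perp$, and each $\boldsymbol\xi_j$ is a noisy copy of $\mathbf u$. Let $R_W$ denote averaging over the unit sphere of $W$, and let $Q$ be the projection onto $W^\perp$.

Expand $f(r\,\cdot)=\sum_kf_k$ in spherical harmonics, viewed as homogeneous harmonic polynomials. Let $P_k$ be the Gegenbauer polynomial of $\mathbb S^{d-1}$ with $P_k(1)=1$, and put $p=d-1$. For a harmonic $h$ of even degree $k$, define $F=h/P_k(0)$ and

$$
\mathcal E_1h=R_WF,\qquad M=\frac1{2p}\,Q\big(R_W\nabla^2F-k(R_WF)I\big)Q,
$$

$$
\mathcal E_2h=\Big(1-\frac{k(k+p-1)}{2p}\Big)\mathcal E_1h+\boldsymbol\xi_1^\top M\boldsymbol\xi_2-\langle M(\boldsymbol\xi_1+\boldsymbol\xi_2),\mathbf u\rangle. \tag{1}
$$

The average of $F$ over the equator orthogonal to $\mathbf u$ is $h(\mathbf u)$, and $\mathcal E_1h$ estimates it with error of order $m^{-1/2}$. Only the degree-two component of $F$ on the equator produces an error this large. The correction in (1) cancels that component.

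For odd $k$, put $\mathbf h=\nabla h/k$. Its coordinates are harmonics of even degree, and we define

$$
\mathcal E_3h=\langle\mathbf u-\boldsymbol\xi_3,\mathcal E_1\mathbf h\rangle+\langle\boldsymbol\xi_3,\mathcal E_2\mathbf h\rangle. \tag{2}
$$

The estimator is

$$
\widehat f(\mathbf x;G)=\sum_{k\le k_0,\ k\text{ even}}\mathcal E_2f_k+\sum_{k\le k_0,\ k\text{ odd}}\mathcal E_3f_k.
$$

The cutoff $k_0$ depends only on $\kappa$, $r$ and $m$, and is specified in the proof. Given the sketch, every term is affine in $\mathbf u$. One more query therefore evaluates the whole sum.

**Theorem 2** *Let $\kappa$ satisfy Assumption 1, and let $50\le m<d$. For every $f\in\mathcal H$ and $\mathbf x\in\mathcal X$,*

$$
\Big(\mathbb E\big[(\widehat f(\mathbf x;G)-f(\mathbf x))^2\big]\Big)^{1/2}\le\frac{10\|f\|_{\mathcal H}}m.
$$

*If $f=\sum_sc_s\kappa(\mathbf x_s,\cdot)$, then*

$$
\widehat f(\mathbf x;G)=\sum_sc_s\alpha_s+\Big\langle\sum_sc_s\beta_s\mathbf x_s,\ \mathbf x\Big\rangle, \tag{3}
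$$

*where $\alpha_s$ and $\beta_s$ are determined by $\kappa$, $G$ and the sketches of $\mathbf x_s$ and $\mathbf x$.*

The estimator uses $4m+3$ queries involving $\mathbf x$. Its error bound does not depend on the dimension, the kernel width, the diameter of the data or the number of support vectors. We call the vector $\sum_sc_s\beta_s\mathbf x_s$ the *merged probe*.

### 3.3 An optimal algorithm for any Euclidean kernel

Theorem 2 requires $f$ to be independent of $G$. Reusing one matrix would violate this, because predictions influence later coefficients. Drawing a new matrix in every round would require sketching all earlier instances again. We instead give each dyadic block of rounds its own matrix, which influences predictions only in the second half of that block.

Let $n=2^J$ be the largest power of two not exceeding $\min\{T,(B/1300)^2\}$, or $n=1$ if there is none. For $0\le j\le J$, let $\mathcal D_j$ partition the rounds into consecutive blocks of length $2^j$. Put

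$$
r_j=2^{(j-J)/4},\qquad w_j=\sum_{l=j}^Jr_l,\qquad m_j=\lceil50\sqrt n\,r_j\rceil,\qquad\eta=U/\sqrt n.
$$

For $j\ge1$, each $I\in\mathcal D_j$ has a first half $I^-$, a second half $I^+$, and an independent matrix $G_I$ with parameter $m_j$. Let $g_{t,i}$ be a subgradient of the loss at the prediction of kernel $i$, and write $S_{I,i}=\sum_{s\in I}g_{s,i}\kappa_i(\mathbf x_s,\cdot)$. Kernel $i$ predicts

$$
\hat y_{t,i}=-\eta\sum_{j=1}^Jw_j\sum_{I\in\mathcal D_j:\ t\in I^+}\widehat{S_{I^-,i}}(\mathbf x_t;G_I). \tag{4}
$$

The merged probes of all levels can be added together, so (4) takes one query beyond the sketches. All kernels share the sketches. If $d\le B$, the learner simply reads each instance and uses exact values in (4).

We call the algorithm SMP (Sketch and Merged Probe).

**Algorithm 1** SMP

Start with uniform weights on the kernels. For $t=1,\dots,T$:

1. Query $\|\mathbf x_t\|^2$, and $G_I\mathbf x_t$ for each block $I\ni t$ of level $1,\dots,J$.
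2. Compute each $\hat y_{t,i}$ by (4). Let $\bar y_{t,i}$ be its value clipped to $[-1,1]$.
3. Predict the weighted average of the $\bar y_{t,i}$, and receive $y_t$.
4. Choose $g_{t,i}\in\partial\ell(\hat y_{t,i},y_t)$ for each $i$.
5. Multiply weight $i$ by $\exp\big(-\sqrt{2\ln(K)/T}\,\ell(\bar y_{t,i},y_t)\big)$ and normalize.

**Theorem 3** *Under Assumptions 1 and 2, SMP makes at most $B+K$ queries in each round. For every $i$ and every $f\in\mathcal H_i$ with $\|f\|_{\mathcal H_i}\le U$,*

$$
\mathbb E[\mathrm{Reg}(f)]\le\sqrt{2T\ln K}+CU\Big(\sqrt T+\frac TB\Big),
$$

*where $C$ is an absolute constant.*

**Corollary 1** *Consider the absolute loss and one Gaussian kernel of any width on $\mathbb R^d$, with $d\ge4B$. The minimax expected regret with budget $B$ against hypotheses of norm at most $U$ is*

$$
\Theta\Big(\min\Big\{T,\ U\sqrt T+\frac{UT}B\Big\}\Big).
$$

This answers Q1. For fixed $U$ and $\frac12\le\upsilon<1$, regret $O(T^\upsilon)$ takes $\Theta(T^{1-\upsilon})$ evaluations per round, compared with $\Theta(T^{2-2\upsilon})$ for stored examples. Over a long horizon, the average regret is small for competitors of norm $o(B)$, compared with $o(\sqrt B)$.

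**Remark 1** Theorem 3 does not contradict Theorem 7 of Li and Liao (2022), which concerns expansions over observed examples. It shows that this restriction is essential to their bound.

## 4 Online kernel selection with memory and time constraints

SMP may combine order $B^2$ instances to form a merged probe, and Definition 1 does not charge for that work. For smoother kernels on the unit sphere, we now avoid it by learning the probes directly.

Let $m=\lfloor(B-1)/3\rfloor$ and $m_k=\lfloor m/2^k\rfloor$. For each $k\ge2$ with $m_k\ge1$, independently draw

- standard Gaussian vectors $\mathbf g_{l,a}$ for $l\in[k]$ and $a\in[m_k]$;
- standard Gaussian vectors $\mathbf g'_{l,a}$ for $l\in[k-1]$ and $a\in[m_k]$;
- a list of $m_k^2$ uniform tuples $\tau\in[m_k]^k$.

Put $\psi_a(\mathbf x)=\prod_{l<k}\langle\mathbf g'_{l,a},\mathbf x\rangle$. The feature map $\Psi_k$ consists of

$$
\frac1{m_k}\prod_{l\le k}\langle\mathbf g_{l,\tau_l},\mathbf x\rangle,\qquad
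\frac{\psi_a(\mathbf x)}{\sqrt{m_k}}\,\mathbf x,\qquad
\frac{\psi_a(\mathbf x)}{m_k}\langle\mathbf g_{l,b},\mathbf x\rangle, \tag{5}
$$

over all listed $\tau$ and all $a,b,l$. Let $\Psi(\mathbf x)$ concatenate $1$, $\mathbf x$ and the blocks $2^{-k}\Psi_k(\mathbf x)$. The algorithm CRF (Corrected Random Features) runs online gradient descent on $\Psi$, starting from zero.

**Theorem 4** *Let $\mathcal X=\mathbb S^{d-1}$ and $B\ge4$, and let Assumption 2 hold. Suppose that $\kappa_i(\mathbf u,\mathbf v)=\sum_ka_{i,k}\langle\mathbf u,\mathbf v\rangle^k$ with $0\le a_{i,k}\le A^225^{-k}$ for all $i,k$.*

*CRF stores at most $B$ vectors of $\mathbb R^d$ and makes at most $B$ queries per round. Its memory and per-round arithmetic are $O(dB+B^2)$. With stepsize $AU/\sqrt T$, every $f\in\mathcal H_i$ with $\|f\|_{\mathcal H_i}\le U$ satisfies*

$$
\mathbb E[\mathrm{Reg}(f)]=O\Big(AU\Big(\sqrt T+\frac TB\Big)\Big).
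$$

One may take $A=5^q$ for normalized polynomial kernels of degree at most $q$, and $A=\exp(12/\sigma_0^2)$ for Gaussian kernels of width at least $\sigma_0$. Neither the cost nor the regret depends on $K$. When $B\le d$, the cost is $O(dB)$, the same as for $B$ stored examples. This answers Q2 for these kernels.

## 5 Conclusion and discussion

With freely chosen evaluation points, a budget of $B$ costs $T/B$ in regret, and this is optimal. The improvement over $T/\sqrt B$ holds for every kernel satisfying Assumption 1. It requires both randomization and queries that depend on the labels.

Theorem 3 is a query bound in exact arithmetic, and we have not optimized its constants. Theorem 4 also controls memory and arithmetic, but its constant depends on the kernels. We do not know whether both guarantees can hold with an absolute constant for all Euclidean kernels. We also do not know whether the $K$ additional queries in Theorem 3 can be removed in general.

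## Appendix

### Proof of Theorem 1

We take $\mathbf x_t=r\mathbf u_t$, where $\mathbf u_t$ is a unit vector in $\mathbb R^{4B}\subseteq\mathbb R^d$. We reveal $r$ and all past instances to the learner for free. Every query is then a linear measurement of $\mathbf u_t$.

Split $\mathbb R^{4B}$ into orthogonal subspaces $E_+$ and $E_-$ of dimension $2B$. Writing $\mathbf u_E$ for the projection onto $E$, define

$$
q(\mathbf u)=\|\mathbf u_{E_+}\|^2-\|\mathbf u_{E_-}\|^2.
$$

The matrix of $q$ has Frobenius norm $\sqrt{4B}$. Hence $r\mathbf u\mapsto q(\mathbf u)$ extends to an element of $\mathcal H$ of norm at most $\sqrt{4B/a_2}$. Likewise, for a unit vector $\mathbf w$, the function $r\mathbf u\mapsto\langle\mathbf w,\mathbf u\rangle$ extends with norm at most $1/\sqrt{a_1}$.

*Part (ii).* Let $f=\varepsilon q$, where $\varepsilon=\min\{1,U\sqrt{a_2/(4B)}\}$. In each round, simulate the learner up to its prediction, answering zero to every linear measurement. Both $E_+$ and $E_-$ contain unit vectors consistent with these answers, and $f$ takes the values $\varepsilon$ and $-\varepsilon$ on them. Choose the one whose value is farther from the prediction, and set $y_t=f(\mathbf x_t)$. The learner loses at least $\varepsilon$ per round, and $f$ loses nothing.

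*Preparation for (i) and (iii).* Draw the $\mathbf u_t$ independently and uniformly. Let $y_t$ be $f(\mathbf x_t)$ clipped to $[-1,1]$. Since $(|z|-1)_+\le z^2/4$, the expected regret in round $t$ is at least

$$
\mathbb E|\hat y_t-f(\mathbf x_t)|-\tfrac12\mathbb Ef(\mathbf x_t)^2.
$$

Put $\varepsilon=\frac18\min\{1,\rho\}$. It suffices to show that the first term is at least $\varepsilon$ and that $\mathbb Ef(\mathbf x_t)^2\le8\varepsilon^2$. The expected regret per round is then at least $\varepsilon/2$, and averaging yields a fixed sequence and competitor.

Fix the past instances and the learner's random bits. We may assume that it makes exactly $B$ orthonormal measurements before predicting. Let $L$ be their span. By induction on the measurements, $\mathbf u_{L^\perp}$ is uniform on a sphere in $L^\perp$ conditionally on the answers. Extend the measurement vectors to an orthonormal basis determined by the answers. The coordinate vector of $\mathbf u$ in this basis is then uniform on the unit sphere.

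We also use the following bound for independent standard Gaussian vectors in $\mathbb R^s$:

$$
\mathbb E|\langle\boldsymbol\gamma,\boldsymbol\gamma'\rangle|=\sqrt{2/\pi}\,\mathbb E\|\boldsymbol\gamma\|\ge\frac2\pi\sqrt s. \tag{6}
$$

*Part (i).* Let $f=4\sqrt B\,\varepsilon q$. Its norm is at most $U$, and $\mathbb Eq^2=2/(4B+2)$ gives $\mathbb Ef^2\le8\varepsilon^2$.

Choose $B$-dimensional subspaces $E'_\pm\subseteq E_\pm\cap L^\perp$, and put $q'=\|\mathbf u_{E'_+}\|^2-\|\mathbf u_{E'_-}\|^2$. Exchanging $E'_+$ and $E'_-$ preserves the conditional law of $\mathbf u$. It changes the sign of $q'$ and leaves $q-q'$ unchanged. Therefore

$$
\mathbb E|\hat y_t-f(\mathbf x_t)|\ge4\sqrt B\,\varepsilon\,\mathbb E|q'|
=4\sqrt B\,\varepsilon\,\frac{\mathbb E|\chi_B^2-\tilde\chi_B^2|}{4B}\ge\varepsilon.
$$

The last step uses (6), because the difference of the two independent chi-squared variables has the law of $2\langle\boldsymbol\gamma,\boldsymbol\gamma'\rangle$ with $s=B$.

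*Part (iii).* Draw a uniform unit vector $\mathbf w\in\mathbb R^{4B}$ once, and let $f=4\sqrt B\,\varepsilon\langle\mathbf w,\cdot\rangle$. Its norm is at most $U$, and $\mathbb Ef^2=4\varepsilon^2$. The measurements are independent of $\mathbf w$ because they do not use the labels. Changing the sign of $\mathbf u_{L^\perp}$ and applying (6) with $s=3B$ gives

$$
\mathbb E|\hat y_t-f(\mathbf x_t)|\ge4\sqrt B\,\varepsilon\,\mathbb E|\langle\mathbf w,\mathbf u_{L^\perp}\rangle|
\ge4\sqrt B\,\varepsilon\,\frac{(2/\pi)\sqrt{3B}}{4B}\ge\varepsilon.\qquad\square
$$

### Proof of Theorem 2

Spheres carry their uniform probability measures, with $L^2$ norm $\|\cdot\|_2$. For a random variable, $\|Z\|_{\rm rms}=(\mathbb EZ^2)^{1/2}$. The symbol $(a)_i$ denotes the rising factorial.

The harmonics of degree $k$ in $\mathbb R^d$ form a space of dimension

$$
N_k=\frac{(2k+d-2)(k+d-3)!}{k!\,(d-2)!}.
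$$

For such a harmonic $h$, put $|h|=\sqrt{N_k}\|h\|_2$. We write $N'_k$ and $P'_k$ for the analogues of $N_k$ and $P_k$ in dimension $p=d-1$.

We use four classical facts, valid in each of these dimensions (Schoenberg 1942; Aronszajn 1950; Atkinson and Han 2012).

- **(F1)** For an orthonormal basis $Y_l$ of the harmonics of degree $k$, $\sum_lY_l(\mathbf u)Y_l(\mathbf v)=N_kP_k(\langle\mathbf u,\mathbf v\rangle)$. In particular, $\|h\|_\infty\le|h|$.
- **(F2)** A continuous rotation-invariant positive semidefinite kernel on the sphere equals $\sum_kb_kP_k$ with $b_k\ge0$. Its squared RKHS norm is $\sum_k|f_k|^2/b_k$. Restricting a kernel and a function to a subset does not increase the RKHS norm.
- **(F3)** The average of $h$ over the unit sphere of $\mathbf u^\perp$ is $P_k(0)h(\mathbf u)$. For even $k$, $P_k(0)\ne0$.
- **(F4)** The spherical Laplacian multiplies $h$ by $-k(k+d-2)$. Consequently, $\sum_a\|\partial_ah\|_2^2=k(2k+d-2)\|h\|_2^2$.

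The first lemma gives the classical multipliers of the spherical Radon transform. We include a proof for completeness.

**Lemma 1** *Let $W$ be a uniform $m$-dimensional subspace of $\mathbb R^p$, where $2\le m\le p$. If $Y,Y'$ are harmonics of different degrees, then $\mathbb E[R_WY\,R_WY']=0$. If $Y$ has degree $2i$, then*

$$
\mathbb E(R_WY)^2\le\frac{(1/2)_i}{(m/2)_i}\|Y\|_2^2.
$$

*Proof* The bilinear form $\mathbb E[R_WY\,R_WY']$ is invariant under the orthogonal group. By Schur's lemma, it vanishes between different degrees and equals $\lambda_i\langle Y,Y'\rangle$ on degree $2i$. Taking the trace and using (F1) gives $\lambda_i=\mathbb EP'_{2i}(z)$, where $z$ is the inner product of two independent uniform unit vectors of $W$. We have

$$
P'_{2i}(z)={}_2F_1\Big(-i,\,i+\tfrac{p-2}2;\,\tfrac{p-1}2;\,1-z^2\Big),\qquad
\mathbb E(1-z^2)^l=\frac{((m-1)/2)_l}{(m/2)_l}.
$$

The Pfaff–Saalschütz identity (Andrews et al. 1999, Sect. 2.2) now gives

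$$
\lambda_i={}_3F_2\Big(-i,\,i+\tfrac{p-2}2,\,\tfrac{m-1}2;\,\tfrac{p-1}2,\,\tfrac m2;\,1\Big)
=\frac{(1/2)_i}{(m/2)_i}\cdot\frac{((p-m)/2)_i}{((p-1)/2)_i}.
$$

The last factor is at most one. $\square$

**Lemma 2** *Let $h$ be a harmonic of degree $k=2q$, and let $F=h/P_k(0)$. On the unit sphere of $\mathbf u^\perp$, write $F=\sum_{i=0}^qY_i$, where $Y_i$ is a harmonic of degree $2i$ in $\mathbf u^\perp$. Put $s_i^2=\frac{(1/2)_i}{i!}\|Y_i\|_2^2$. Then $Y_0=h(\mathbf u)$ and $\sum_is_i^2\le|h|^2$.*

*Proof* The first claim is (F3). Gegenbauer's connection formula (Andrews et al. 1999, Sect. 7.1) states that

$$
P_k=\sum_{i=0}^q\pi_iN'_{2i}P'_{2i},\qquad
\pi_i=c\,\frac{(1/2)_{q-i}}{(q-i)!}\cdot\frac{(d/2-1)_{q+i}}{((d-1)/2)_{q+i}},
$$

where $c>0$ does not depend on $i$. The last fraction decreases with $i$, so

$$
\frac{\pi_i}{\pi_0}\le\prod_{l=q-i+1}^q\frac l{l-1/2}\le\frac{i!}{(1/2)_i}.
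$$

Applying (F3) to $P_k(\langle\mathbf v,\cdot\rangle)$, for a unit vector $\mathbf v\perp\mathbf u$, gives $\pi_0=P_k(0)^2$. The RKHS norm of $h$ for the kernel $P_k$ is $|h|$. Restricting to the equator and using (F2) yields $\sum_i(\pi_0/\pi_i)\|Y_i\|_2^2\le|h|^2$, which proves the claim. $\square$

We now prove the theorem. Put $\boldsymbol\zeta_j=\boldsymbol\xi_j-\mathbf u$ and $\Pi=I-\mathbf u\mathbf u^\top$. Given $G_j\mathbf u$, the vector $\boldsymbol\zeta_j$ is centered Gaussian with covariance $\Pi/\|G_j\mathbf u\|^2$. Hence

$$
\mathbb E[\boldsymbol\zeta_j\boldsymbol\zeta_j^\top]=\frac{\Pi}{m-2}. \tag{7}
$$

The objects $W,\boldsymbol\zeta_1,\boldsymbol\zeta_2,\boldsymbol\zeta_3$ are independent, and $p\ge m\ge50$.

*Step 1: the uncorrected estimate.* Let $h$ have even degree $k$. Use the notation of Lemma 2, and put $\tau_i=i!/(m/2)_i$. By Lemma 1, the variables $R_WY_i$ are orthogonal and $\mathbb E(R_WY_i)^2\le\tau_is_i^2$. Since $\tau_i\le2/m$ for $i\ge1$,

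$$
\|\mathcal E_1h-h(\mathbf u)\|_{\rm rms}\le\sqrt{2/m}\,|h|. \tag{8}
$$

*Step 2: cancellation of degree two.* Split the equation $\Delta F=0$ into the direction $\mathbf u$ and the hyperplane $\mathbf u^\perp$. By homogeneity and (F4), on the equator we have

$$
\mathbf u^\top\nabla^2F\,\mathbf u=-k(k+p-2)F+\sum_i2i(2i+p-2)Y_i.
$$

Since $Q\mathbf u=\mathbf u$, it follows that

$$
\mathbf u^\top M\mathbf u=-\frac{k(k+p-1)}{2p}R_WF+\sum_i\frac{i(2i+p-2)}pR_WY_i.
$$

The last two terms of (1) add up to $\boldsymbol\zeta_1^\top M\boldsymbol\zeta_2-\mathbf u^\top M\mathbf u$. Also, $1-i(2i+p-2)/p=-(i-1)(1+2i/p)$. Thus

$$
\mathcal E_2h-h(\mathbf u)=-\sum_{i\ge2}(i-1)\Big(1+\frac{2i}p\Big)R_WY_i+\boldsymbol\zeta_1^\top M\boldsymbol\zeta_2. \tag{9}
$$

For $i\ge2$ we have $1+2i/p\le0.54\,i$. The sequence $i^2(i-1)^2\tau_i$ is nonincreasing in this range, because its consecutive ratio is

$$
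\frac{(i+1)^3}{(i-1)^2(i+m/2)}\le\frac{i+25}{i+m/2}\le1.
$$

Its first term is at most $32/m^2$. The sum in (9) therefore has root mean square at most $0.54\sqrt{32}\,|h|/m\le3.1|h|/m$.

*Step 3: the remainder.* On $\mathbf u^\perp$, we have $F(\mathbf v)=\sum_i\|\mathbf v\|^{k-2i}Y_i(\mathbf v)$. Let $Q'=\Pi Q$ be the projection onto $\mathbf u^\perp\cap W^\perp$. At a unit vector of $W$, the range of $Q'$ is orthogonal to the radial direction. Differentiating twice gives

$$
\Pi M\Pi=\frac1{2p}\,Q'\Big(\sum_{i\ge1}R_W\nabla^2Y_i\Big)Q'-\frac1p\Big(\sum_{i\ge1}iR_WY_i\Big)Q'. \tag{10}
$$

Let $\theta_i=i^3\,i!/(m/2)_{i-1}$. Then $\theta_1=1$ and $\theta_{i+1}/\theta_i\le(i+15)/(i+m/2-1)\le1$.

The entries of $\nabla^2Y_i$ are harmonics of degree $2i-2$. Applying Lemma 1 to them, and (F4) twice, gives

$$
\begin{aligned}
\frac1{4p^2}\,\mathbb E\Big\|\sum_{i\ge1}R_W\nabla^2Y_i\Big\|_F^2
&\le\sum_{i\ge1}\frac{(p+4i-2)(p+4i-4)}{p^2}\cdot\frac{i\cdot i!}{(m/2)_{i-1}}\,s_i^2\\
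&\le\frac{p+2}p\sum_{i\ge1}\theta_is_i^2\le1.04|h|^2.
\end{aligned}
$$

Since $i^2\tau_i\le2\theta_i/m$, the second term of (10) has expected squared Frobenius norm at most $2|h|^2/(mp)$. Together, these bounds give $(\mathbb E\|\Pi M\Pi\|_F^2)^{1/2}\le1.05|h|$. By (7),

$$
\|\boldsymbol\zeta_1^\top M\boldsymbol\zeta_2\|_{\rm rms}\le\frac{1.05|h|}{m-2}\le\frac{1.1|h|}m.
$$

Substituting into (9), we obtain

$$
\|\mathcal E_2h-h(\mathbf u)\|_{\rm rms}\le4.2|h|/m. \tag{11}
$$

*Step 4: odd degrees.* Let $h$ have odd degree $k$, and let $\mathbf h=\nabla h/k$ have coordinates $h_a$. Euler's identity gives $h(\mathbf u)=\langle\mathbf u,\mathbf h(\mathbf u)\rangle$. By (F4),

$$
\sum_a|h_a|^2=\frac{N_{k-1}}{N_k}\cdot\frac{2k+d-2}k|h|^2=\frac{2k+d-4}{k+d-3}|h|^2\le2|h|^2.
$$

From (2),

$$
\mathcal E_3h-h(\mathbf u)=\langle\mathbf u,\mathcal E_2\mathbf h-\mathbf h(\mathbf u)\rangle+\langle\boldsymbol\zeta_3,\mathcal E_2\mathbf h-\mathcal E_1\mathbf h\rangle.
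$$

Using (7), (8) and (11),

$$
\|\mathcal E_3h-h(\mathbf u)\|_{\rm rms}
\le\sqrt2\Big(\frac{4.2}m+\frac{4.2/m+\sqrt{2/m}}{\sqrt{m-2}}\Big)|h|\le\frac{9|h|}m. \tag{12}
$$

*Step 5: summing over degrees.* On the sphere of radius $r$, the kernel is $\sum_kb_kP_k$ with $\sum_kb_k\le1$. Let $k_0$ be the least integer with $\sum_{k>k_0}b_k\le m^{-2}$. By (F2) and the Cauchy–Schwarz inequality,

$$
\sum_k|f_k|\le\|f\|_{\mathcal H},\qquad\sum_{k>k_0}|f_k|\le\|f\|_{\mathcal H}/m.
$$

The triangle inequality, (F1), (11) and (12) give the bound $10\|f\|_{\mathcal H}/m$.

*Step 6: the form (3).* Fix $G$ and the sketch of $\mathbf x$. Then $\widehat f(\mathbf x;G)=a(f)+\langle\mathbf v(f),\mathbf x\rangle$, where $a$ and $\mathbf v$ are linear in $f$.

Let $O$ be an orthogonal map that fixes the rows of $G$. It fixes $W$ and the $\boldsymbol\xi_j$ pointwise. By (1) and (2),

$$
a(f\circ O^{-1})=a(f),\qquad\mathbf v(f\circ O^{-1})=O\mathbf v(f).
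$$

Take $f=\kappa(\mathbf z,\cdot)$, so that $f\circ O^{-1}=\kappa(O\mathbf z,\cdot)$. Write $\mathbf z=\mathbf z_\parallel+\mathbf z_\perp$ relative to the row space of $G$. The vector $\mathbf v(f)$ is fixed by every such $O$ that also fixes $\mathbf z$. Hence $\mathbf v(f)=\mathbf v_\parallel+\beta\mathbf z_\perp$, with $\mathbf v_\parallel$ in the row space. We take $\beta=0$ if $\mathbf z_\perp=0$.

The quantities $a(f)$, $\mathbf v_\parallel$ and $\beta$ are unchanged when $\mathbf z$ is replaced by $O\mathbf z$. They therefore depend on $\mathbf z$ only through its sketch. Finally,

$$
\widehat f(\mathbf x;G)=a(f)+\langle\mathbf v_\parallel-\beta\mathbf z_\parallel,\mathbf x\rangle+\beta\langle\mathbf z,\mathbf x\rangle,
$$

and the first two terms are determined by the two sketches. Linearity proves (3). $\square$

### Proof of Theorem 3

We have $\sum_jr_j<6.3$ and $\sqrt n\,r_j\ge1$. If $J\ge1$, the sketches take at most

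$$
1+\sum_{j=1}^J(4m_j+1)\le1+205\sqrt n\sum_{j=1}^Jr_j\le1300\sqrt n\le B
$$

queries per round. If $J=0$, they take at most one. The merged probes take $K$ more. When $d>B$, every $m_j$ satisfies the conditions of Theorem 2. When $d\le B$, there is no estimation error.

The losses of the clipped predictions lie in an interval of length 2. Exponential weights therefore adds at most $\sqrt{2T\ln K}$ to the regret of any kernel (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). By Assumption 2, it remains to bound the regret $\mathcal R$ of the unclipped predictions of one kernel. We omit its index and set $g_t=0$ for $t>T$.

Let $\tilde y_t$ be (4) with exact function values. By convexity and $|g_t|\le1$,

$$
\mathcal R\le\sum_t|\hat y_t-\tilde y_t|+\sum_tg_t\tilde y_t-\sum_{I\in\mathcal D_J}\langle f,S_I\rangle_{\mathcal H}. \tag{13}
$$

For $s<t$, the coefficient of $g_s\kappa(\mathbf x_s,\mathbf x_t)$ in $\tilde y_t$ is $-\eta$ times the sum of $r_j$ over the levels at which $s$ and $t$ share a block. Expanding $\|S_I\|_{\mathcal H}^2$ gives

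$$
\sum_tg_t\tilde y_t\le\frac72\eta T-\frac\eta2\sum_{j=0}^Jr_j\sum_{I\in\mathcal D_j}\|S_I\|_{\mathcal H}^2. \tag{14}
$$

The negative terms of level $J$ control the competitor. There are at most $2T/n$ such blocks, so

$$
\sum_{I\in\mathcal D_J}\Big(-\langle f,S_I\rangle_{\mathcal H}-\frac\eta2\|S_I\|_{\mathcal H}^2\Big)\le\frac{U^2T}{\eta n}. \tag{15}
$$

The other negative terms control the estimation errors. Let $I\in\mathcal D_j$ with $j\ge1$. The matrix $G_I$ affects no prediction before $I^+$, so $S_{I^-}$ is independent of $G_I$. Apply Theorem 2 conditionally on $S_{I^-}$. Since $w_j\le7$ and $2^j=nr_j^4$, the expected contribution of $I$ to the first sum in (13) is at most

$$
7\eta\,2^{j-1}\frac{10}{m_j}\,\mathbb E\|S_{I^-}\|_{\mathcal H}
\le0.7\,\eta\sqrt n\,r_j^3\,\mathbb E\|S_{I^-}\|_{\mathcal H}.
$$

Pair it with the term of $I^-\in\mathcal D_{j-1}$ in (14). For every $z\ge0$,

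$$
0.7\,\eta\sqrt n\,r_j^3z-\frac\eta2r_{j-1}z^2\le0.3\,\eta\,2^jr_j.
$$

Level $j$ has at most $2T/2^j$ blocks, so all these pairs sum to at most $4\eta T$. Combining this with (13)–(15),

$$
\mathbb E\mathcal R\le8\eta T+\frac{U^2T}{\eta n}=\frac{9UT}{\sqrt n}.
$$

The choice of $n$ gives $n^{-1/2}\le\sqrt2\max\{T^{-1/2},1300/B\}$, which completes the proof. $\square$

### Proof of Corollary 1

Predicting zero has regret at most $\min\{T,UT\}$, which also settles the upper bound for $B=1$. For $B\ge2$, apply Theorem 3 with parameter $B-1$.

Theorem 1(i) gives the lower bound $\Omega(\min\{T,UT/B\})$. For the remaining term, take $T$ instances so far apart that their kernel matrix dominates $I/2$. Give them independent uniform labels $\pm\varepsilon$, where $\varepsilon=\min\{1,U/\sqrt{2T}\}$. Some hypothesis of norm at most $U$ interpolates these labels, while every learner has expected loss at least $\varepsilon T$. $\square$

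### Proof of Theorem 4

Degree $k$ uses $(2k-1)m_k$ random vectors and $m_k$ learned vectors. The linear feature uses one more. The total is at most $1+\sum_{k\ge2}2km_k\le1+3m\le B$.

Each round takes one inner product with each stored vector and adds a multiple of $\mathbf x_t$ to each learned vector. The scalar features take $O(\sum_kkm_k^2)=O(B^2)$ memory and arithmetic. This proves the cost bounds.

Write $f(\mathbf x)=\sum_k\langle M_k,\mathbf x^{\otimes k}\rangle$ with symmetric tensors satisfying $\sum_k25^k\|M_k\|_F^2\le A^2U^2$. Degrees 0 and 1 are represented exactly. For $k\ge2$ with $m_k\ge1$, define

$$
\boldsymbol\zeta_l=\frac1{m_k}\sum_b\langle\mathbf g_{l,b},\mathbf x\rangle\mathbf g_{l,b}-\mathbf x,\qquad
V=\frac1{m_k}\sum_a\psi_a(\mathbf x)\bigotimes_{l<k}\mathbf g'_{l,a},
$$

$$
Z=\frac1{m_k^2}\sum_\tau\bigotimes_{l\le k}\langle\mathbf g_{l,\tau_l},\mathbf x\rangle\mathbf g_{l,\tau_l},\qquad
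\tilde f_k(\mathbf x)=\Big\langle M_k,\ Z-\sum_l\boldsymbol\zeta_l\otimes V\Big\rangle.
$$

The function $\tilde f_k$ is linear in the features (5). Its three groups of coefficients have expected squared norms $\|M_k\|_F^2$, $k^2\|M_k\|_F^2$ and $k\|M_k\|_F^2$. Also, $\mathbb E\|\Psi_k(\mathbf x)\|^2=k+2$.

For a standard Gaussian vector, $\mathbb E[\langle\mathbf g,\mathbf x\rangle^2\mathbf g\mathbf g^\top]=I+2\mathbf x\mathbf x^\top$. Thus the $\boldsymbol\zeta_l$ are independent and centered, with covariance at most $2I/m_k$. The tensor $V$ is independent of them, with mean $\mathbf x^{\otimes(k-1)}$ and covariance at most $3^{k-1}I/m_k$. Given the Gaussian vectors, $Z$ is an average of $m_k^2$ independent terms with mean $\bigotimes_l(\mathbf x+\boldsymbol\zeta_l)$.

By the symmetry of $M_k$, the error $\tilde f_k(\mathbf x)-\langle M_k,\mathbf x^{\otimes k}\rangle$ is the sum of three parts.

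1. The first is $\langle M_k,Z-\bigotimes_l(\mathbf x+\boldsymbol\zeta_l)\rangle$. Its second moment is at most $3^k\|M_k\|_F^2/m_k^2$.
2. The second consists of the terms of $\langle M_k,\bigotimes_l(\mathbf x+\boldsymbol\zeta_l)\rangle$ with at least two factors $\boldsymbol\zeta_l$. These are orthogonal, with total second moment at most $\sum_{j\ge2}\binom kj(2/m_k)^j\|M_k\|_F^2\le3^k\|M_k\|_F^2/m_k^2$.
3. The third is $-\sum_l\langle M_k,\boldsymbol\zeta_l\otimes(V-\mathbf x^{\otimes(k-1)})\rangle$. Its second moment is at most $2k\,3^{k-1}\|M_k\|_F^2/m_k^2$.

Since $m_k\ge m/2^{k+1}$, the root mean square error is $O(4^k\|M_k\|_F/m)$. If $m_k=0$, we omit degree $k$, at an error of at most $\|M_k\|_F\le2^k\|M_k\|_F/m$.

Summing over $k$ by the Cauchy–Schwarz inequality gives a random coefficient vector $\boldsymbol\theta$ such that, for every unit vector $\mathbf x$,

$$
\mathbb E|\langle\boldsymbol\theta,\Psi(\mathbf x)\rangle-f(\mathbf x)|=O(AU/B),\qquad
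\mathbb E\|\boldsymbol\theta\|^2=O(A^2U^2),\qquad
\mathbb E\|\Psi(\mathbf x)\|^2=O(1).
$$

For every realization of the features, gradient descent with stepsize $\eta$ has regret at most $\|\boldsymbol\theta\|^2/(2\eta)+\frac\eta2\sum_t\|\Psi(\mathbf x_t)\|^2$ against $\boldsymbol\theta$. Taking expectations and using the Lipschitz property of the loss proves the theorem. $\square$
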